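# Linear Replacements for the Interval Observer of Minimal Error Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito's interval observer takes a minimum over several gains inside its differential equation. This paper asks what order a linear filter, followed by an arbitrary static map, needs to be as tight as that observer within $\epsilon$ on every trajectory. The plant is linear and time-invariant, the output is exact, every state equation is disturbed, and the horizon is finite. A linear program decides between two cases: either a single linear gain is at least as tight, or no linear filter of finite order is. If the error matrices have positive off-diagonal entries, the least order is bounded or grows like $\log(1/\epsilon)$, $\epsilon^{-1/3}$ or $\epsilon^{-1}$. All four behaviors occur, and explicit conditions distinguish them.

## 1 Introduction

The tightness of an interval observer [6] depends on its gain. A common remedy is to run a bundle of linear observers, intersect their intervals, and reinitialize the members from time to time [2,10]. Ito [9] proposed to move the minimization into the differential equation, so that adding gains does not add states. He proved enclosure and ultimate bounds, and showed by simulation that three gains combined in this way beat the intersection of the three linear observers. That comparison leaves open whether another gain, a larger bundle, or a linear filter of higher order would have done equally well. This paper asks when the nonlinear dynamics can be replaced by linear dynamics, and at what cost.

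Earlier work on tightness does not settle this question. Briat and Khammash [4] compute a linear gain which is optimal in the peak-to-peak sense. That is a worst-case criterion, whereas the benefit of Ito's observer depends on the disturbance that actually occurs. Bako and Andrieu [1] describe the tightest enclosure associated with a fixed linear gain. Harwood and Barton [7] obtain another nonlinear observer by treating measurements as constraints, and compare it with a bundle numerically. Boyd and Chua [3] show that linear dynamics with a nonlinear readout approximates every operator with fading memory, but do not determine the order required.

For linear time-invariant plants with exact outputs and a disturbance in every state equation, this paper proves that the nonlinearity can be removed without loss either by a single gain or not at all. The example in [9] belongs to the first case. In the second case, the order needed for an approximate replacement on a finite horizon is determined up to constant factors when the error matrices are strictly Metzler. Strictness is unnecessary if there is a single output, or if the output matrix annihilates a positive vector. In the latter situation, bundles of bounded gains without reinitialization are shown to need exponentially many members, unless all the error matrices coincide.

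The lower bounds use the indistinguishability argument of information-based complexity [13], the tent functions of width theory [11], and the vertex counting behind the Shapley–Folkman lemma [12]. The rate $\epsilon^{-1}$ reflects the classical width of a ball of Lipschitz functions. The other two rates arise from positivity of the error.

*Notation:* The symbol $|\cdot|$ denotes the maximum norm and its induced matrix norm, and $\|\cdot\|$ is the essential supremum of $|\cdot|$ over time. Inequalities and minima of vectors and matrices are entrywise, $g^+=\max\{g,0\}$ and $g^-=g^+-g$. The $i$-th row of $M$ is $[M]_i$, the $j$-th unit vector is $u_j$, and $\mathbf 1$ is the vector of ones. A square matrix is Metzler (strictly Metzler) if its off-diagonal entries are nonnegative (positive). A prime marks a second trajectory, never a derivative. The positive constants $c$ and $\kappa$ may change from line to line. They depend only on the plant, its uncertainty bounds, the given gains and the horizon.

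## 2 A Classification

Consider on $[0,T]$ the plant

$$\dot x=Ax+\beta(t)+\delta(t),\qquad y=Cx, \tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $A$ and $C$ are constant. A trajectory is *admissible* if $\underline x_0\le x(0)\le\overline x_0$ and $\delta$ is measurable with $\underline\delta\le\delta\le\overline\delta$. The vectors $\underline x_0\le\overline x_0$ and the bounded measurable functions $\beta,\underline\delta,\overline\delta$ are known. We assume that $\overline\delta-\underline\delta\ge\Delta\mathbf 1$ for a constant $\Delta>0$.

Let $\mathbf I=\{1,\dots,n\}$ and $\mathbf K=\{1,\dots,\phi\}$. Given gains $L_k$, $k\in\mathbf K$, define the error matrices $M_k=A+L_kC$. The upper frame of [9] is generated by

$$\dot{\overline x}=A\overline x+\min_{k\in\mathbf K}L_k(C\overline x-y)+\beta+\overline\delta,\qquad \overline x(0)=\overline x_0. \tag{2}$$

Only upper frames are discussed, since lower frames are upper frames for $-x$.

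A *linear framer of order $N$* is a system

$$\dot\xi=F(t)\xi+B(t)y+b(t),\qquad \hat x=\psi(t,\xi,y),\qquad \xi\in\mathbb R^N, \tag{3}$$

with a fixed initial state and integrable $F,B,b$, such that $x\le\hat x$ on $[0,T]$ for all admissible trajectories. Only the dynamics is linear, and the map $\psi$ is arbitrary. Thus (3) covers finite bundles, coordinate changes, prescribed time-varying gains, and observers that couple the two frames. The *excess* of a framer is

$$\Gamma=\sup\,\bigl(\hat x_i(t)-\overline x_i(t)\bigr),$$

where the supremum is over $i\in\mathbf I$, $t\in[0,T]$ and all admissible trajectories. It is nonnegative, since $x=\overline x$ when $x(0)=\overline x_0$ and $\delta=\overline\delta$. Let $N(\epsilon)$ be the least order of a linear framer with $\Gamma\le\epsilon$.

Define

$$\mathbf U=\{i: g_i\ne0\text{ for some }g\in\ker C\},\qquad \mathbf J=\{j: v_j>0\text{ for some }v\in\ker C,\ v\ge0\}.$$

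The set $\mathbf U$ indexes the unmeasured variables: $x_j$ is a linear function of $y$ exactly when $j\notin\mathbf U$. Consider two conditions.

**(C1)** There is a gain $L$ such that $A+LC$ is Metzler and $[LC]_i\le[L_kC]_i$ for all $i\in\mathbf U$ and $k\in\mathbf K$.

**(C2)** For $i\in\mathbf U$ and $j\in\mathbf J$, the entry $[L_kC]_{ij}$ does not depend on $k$.

Condition (C1) is the feasibility of a linear program. It implies (C2), because the nonnegative row $[L_kC-LC]_i$ annihilates $\ker C$ and therefore vanishes on $\mathbf J$. These two conditions and the set $\mathbf J$ govern the growth of $N(\epsilon)$.

**Theorem 1.** *Suppose that every $M_k$ is Metzler. Then the following statements hold for all sufficiently small $\epsilon>0$.*

*(i) If (C1) holds, the reduced-order linear observer with the single gain $L$ is a framer with zero excess. In particular, $N(\epsilon)\le n$.*

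*(ii) If (C1) fails, no linear framer has zero excess, and*

$$N(\epsilon)\ge c\log(1/\epsilon).$$

*If (C2) fails, then $N(\epsilon)\ge c\,\epsilon^{-1/3}$. If (C2) fails and $\mathbf J=\mathbf I$, then $N(\epsilon)\ge c\,\epsilon^{-1}$.*

*(iii) In all cases $N(\epsilon)\le\kappa\,\epsilon^{-1}$. If every $M_k$ is strictly Metzler, then $\mathbf J\ne\mathbf I$ implies $N(\epsilon)\le\kappa\,\epsilon^{-1/3}$, and (C2) implies $N(\epsilon)\le\kappa\log(1/\epsilon)$. These bounds are achieved with constant $F$ and $B$.*

For strictly Metzler matrices, Theorem 1 gives the following complete list.

| Case | $N(\epsilon)$ |
|---|---|
| (C1) holds | at most $n$ |
| (C1) fails, (C2) holds | $\Theta(\log(1/\epsilon))$ |
| (C2) fails, $\mathbf J\ne\mathbf I$ | $\Theta(\epsilon^{-1/3})$ |
| (C2) fails, $\mathbf J=\mathbf I$ | $\Theta(\epsilon^{-1})$ |

The first and last lines do not need strictness. The theorem also identifies the sensors for which the minimization is never needed.

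**Corollary 2.** *Fix $C$. Condition (C1) holds for every $A$ and all gains with Metzler $M_k$ if and only if the row space of $C$ is closed under $\nu\mapsto\nu^+$. For $p=1$ and Metzler $M_k$, we have $N(\epsilon)=\Theta(\epsilon^{-1})$ if $C$ has entries of both signs and the gains are not all equal, and (C1) holds otherwise.*

**Remark 3.** Item (i) uses only the error equations. It therefore remains valid for the term $\beta(y,u)$ allowed in [9], if this term is copied into the observer. Item (ii) says that each linear framer loses on some trajectory, and does not say that (2) wins on all of them. Item (iii) counts states, not the cost of evaluating $\psi$. Its strictness assumption cannot simply be deleted. Indeed, appending a decoupled measured state to a plant in the last line of the table gives $\mathbf J\ne\mathbf I$ and preserves the lower bound $c\,\epsilon^{-1}$.

## 3 The Idea and Proofs

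### 3.1 The Idea: Trajectories a Linear Filter Cannot Separate

Write $M=M_1$, and let $\tilde x$ solve (2) with the single gain $L_1$. Define

$$d=\overline\delta-\delta,\qquad e=\overline x-x,\qquad z=\tilde x-x,\qquad w=\tilde x-\overline x=z-e,$$

and $H(a)=\max_k(M-M_k)a$. Then

$$\dot e=\min_kM_ke+d,\qquad \dot z=Mz+d,\qquad \dot w=Mw+H(z-w), \tag{4}$$

with $e(0)=z(0)\ge0$ and $w(0)=0$. The function $H$ is nonnegative and positively homogeneous. It satisfies

$$|H(a)-H(a')|\le|R(a-a')|, \tag{5}$$

where $R$ stacks the matrices $M-M_k=(L_1-L_k)C$. In particular, $H(a)$ depends only on $Ca$. The Metzler property gives $e\ge0$ and $w\ge0$, so that $0\le e\le z$. The variable $w$ is the improvement due to the minimization. Note that $z(0)=0$ and any $d$ with $0\le d\le\Delta\mathbf 1$ define an admissible trajectory.

Fix a linear framer of order $N$, and put $r=N+n+p$. Since

$$\dot{\tilde x}=A\tilde x+L_1Cz+\beta+\overline\delta,\qquad y=C\tilde x-Cz,$$

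the vector $(\xi(T),y(T),\tilde x(T))\in\mathbb R^r$ is an affine function of the signal $Cz$. Let $\ell$ be its linear part. If two admissible trajectories satisfy $\ell(C(z-z'))=0$, they share $\hat x(T)$ and $\tilde x(T)$. Hence $\hat x(T)\ge x'(T)$, and

$$\Gamma\ge x_i'(T)-\overline x_i(T)=w_i(T)-z_i'(T),\qquad i\in\mathbf I. \tag{6}$$

Inequality (6) suggests the three rates. In a final window of length $\tau$, the map $\ell$ misses an oscillation which contributes about $\tau^2/r$ to $w$. If $\mathbf J=\mathbf I$, the second trajectory can have $z'=0$. Otherwise it costs about $\tau^3$, and the best window leaves $r^{-3}$. If (C2) holds, such oscillations are unavailable, and about $r$ geometrically separated time scales are used instead.

### 3.2 Proof of Item (i) of Theorem 1

For $j\notin\mathbf U$, read $\hat x_j=x_j$ from $y$. For $i\in\mathbf U$, let

$$\dot{\hat x}_i=[A]_i\hat x+[L]_i(C\hat x-y)+\beta_i+\overline\delta_i,\qquad \hat x_i(0)=\overline x_i(0).$$

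Let $P$ be the principal submatrix of $A+LC$ indexed by $\mathbf U$. The error $\hat e=\hat x-x$ vanishes outside $\mathbf U$ and satisfies $\dot{\hat e}_{\mathbf U}=P\hat e_{\mathbf U}+d_{\mathbf U}$. Condition (C1) and $e\ge0$ give $\dot e_{\mathbf U}\ge Pe_{\mathbf U}+d_{\mathbf U}$. Since $P$ is Metzler, $0\le\hat e\le e$ holds at all times. ∎

### 3.3 Proof of Item (ii) of Theorem 1

The next lemma turns two nondecreasing curves into admissible trajectories.

**Lemma 4.** *For each $i\in\mathbf U$ there is $\tau_0\in(0,\min\{1,T\}]$, independent of the framer, with the following property. Let $a,a':[0,T]\to\mathbb R^n$ and a scalar function $\pi\not\equiv0$ be Lipschitz, vanish on $[0,T-\tau_0]$, and satisfy*

$$0\le\dot a\le\dot\pi\mathbf 1,\qquad 0\le\dot a'\le\dot\pi\mathbf 1,\qquad a_i'\equiv0,\qquad \ell(C(a-a'))=0.$$

*Then*

$$\Gamma\ge\frac{c}{\|\dot\pi\|}\int_0^T\bigl(H_i(a)-[M]_ia'-\kappa(T-t)\pi\bigr)\,dt. \tag{7}$$

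*Proof.* Take $g\in\ker C$ with $g_i=1$, and choose $\tau_0$ so that $\tau_0|Mg|\le1/2$. Let $\Pi(t)=\int_0^t\pi$. Since $\pi$ is nondecreasing, $\Pi\le\tau_0\pi$. Put $\kappa_1=2|M|$ and $\kappa_2=\kappa_1(|g|+1)$. Define

$$d'=\dot a'+\kappa_2\pi(\mathbf 1-u_i),\qquad \dot z'=Mz'+d',\qquad z'(0)=0,$$

$$z=z'+a-a'+\kappa_1\Pi g.$$

Then $C(z-z')=C(a-a')$ and $d'\ge0$. Moreover,

$$d:=\dot z-Mz=\dot a+\pi\bigl(\kappa_2(\mathbf 1-u_i)+\kappa_1g\bigr)-M(a-a'+\kappa_1\Pi g).$$

Each component of the middle term is at least $\kappa_1\pi$. The last term has norm at most $|M|\pi+\kappa_1\pi/2=\kappa_1\pi$. Hence $d\ge0$. Also $\|d\|,\|d'\|\le\kappa\|\dot\pi\|$.

Gronwall's inequality gives $|z'-a'|\le\kappa\Pi$, and therefore $|z-a|\le\kappa\Pi$ and $|z|\le\kappa\pi$. Applied to (4), it then gives $|w|\le\kappa\Pi$. Since $d_i'=0$,

$$\dot w_i-\dot z_i'=[M]_iw+H_i(z-w)-[M]_iz'\ge H_i(a)-[M]_ia'-\kappa\Pi.$$

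Multiplying $d$ and $d'$ by $c/\|\dot\pi\|$ makes both trajectories admissible, and multiplies $z,z',w$ by the same factor. Integration and (6) yield (7). ∎

**The case where (C1) fails.** Condition (C1) can be checked row by row, and $[L]_i=[L_1]_i$ works for $i\notin\mathbf U$. So it fails in some row $i\in\mathbf U$. Let $\mu=\min_k[M_k]_i$. The affine space $\{[M]_i+lC: l\in\mathbb R^{1\times p}\}$ does not meet the nonempty polyhedron

$$\{\nu:\ \nu\le\mu,\ \nu_j\ge0\text{ for }j\ne i\}.$$

Disjoint polyhedra are strongly separated. Hence there is $g$ such that the infimum of $\nu g$ over the affine space exceeds its supremum over the polyhedron. Finiteness of these values forces $Cg=0$ and $g_i\ge0$, and the values are $[M]_ig$ and $\mu g^+$.

The row $h=[M]_i-\mu$ has entries $h_j=H_i(u_j)\ge0$, and we have obtained

$$\gamma:=hg^+-[M]_ig^->0.$$

Since $g_i^-=0$ implies $[M]_ig^-\ge0$, the vector $g^+$ is nonzero. Normalize $g$ so that $\mathbf 1^Tg^+=1$.

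For $\rho\in(0,1/2]$ and an integer $K$ to be chosen, define

$$s_m=\tau_0\rho^m,\qquad \pi_m(t)=2s_m^{-2}(t-T+s_m)^+,$$

so that $\int_0^T\pi_m=1$. Put

$$a=\sum_{m=1}^K\pi_m\omega_m,\qquad a'=\sum_{m=1}^K\pi_mg^-,\qquad \pi=(1+|g|)\sum_{m=1}^K\pi_m,$$

where the vectors $\omega_m\ge0$ are subject to

$$\mathbf 1^T\omega_m=1\quad(1\le m\le K),\qquad \ell(C(a-a'))=0,\qquad \sum_mh\omega_m=Khg^+.$$

These $K+r+1$ equations define a polytope, which contains the point $\omega_1=\dots=\omega_K=g^+$. Choose a vertex. It has at most $K+r+1$ nonzero coordinates, so all but at most $r+1$ of the $\omega_m$ are unit vectors. Since $H_i\ge0$ and $H_i(u_j)=h_j$,

$$\sum_mH_i(\omega_m)\ge Khg^+-\kappa r.$$

On the interval $I_m=[T-s_m,T-s_{m+1}]$, inequality (5) gives

$$H_i(a)\ge\pi_mH_i(\omega_m)-\kappa\sum_{l\ne m}\pi_l.$$

The integral of $\pi_m$ outside $I_m$ is at most $2\rho$. Summing over these intervals yields

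$$\int_0^TH_i(a)\ge\sum_mH_i(\omega_m)-\kappa\rho K.$$

Furthermore, $\int_0^T[M]_ia'=K[M]_ig^-$ and $\int_0^T(T-t)\pi\le(1+|g|)\sum_ms_m\le\kappa$. The integral in (7) is thus at least $K(\gamma-\kappa\rho)-\kappa r$. Fix $\rho$ with $\kappa\rho\le\gamma/2$, and take for $K$ a sufficiently large fixed multiple of $r$. The integral is then at least one, while $\|\dot\pi\|\le\kappa K\rho^{-2K}$. Therefore

$$\Gamma\ge\exp(-\kappa r). \tag{8}$$

**The case where (C2) fails.** There are $i\in\mathbf U$, $j\in\mathbf J$ and $k$ with $[M-M_k]_{ij}\ne0$. By summing and scaling the vectors in the definition of $\mathbf J$, choose $v\in\ker C$ with $v\ge0$ and $v_l\ge2$ for all $l\in\mathbf J$.

Divide $[T-\tau,T]$, $\tau\le\tau_0$, into $K$ equal cells. Let $\varphi_m$ be the nonnegative tent with slopes $\pm1$ supported on the $m$-th cell. Its integral is $\tau^2/(4K^2)$. For $\sigma\in[-1,1]^K$ put

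$$f=\sum_{m=1}^K\sigma_m\varphi_m,\qquad a=(t-T+\tau)^+v+fu_j. \tag{9}$$

We have $H(a)=H(fu_j)$ and $H_i(fu_j)+H_i(-fu_j)\ge c|f|$. Hence, if at least half of the $\sigma_m$ have modulus one, then one of $\sigma$ and $-\sigma$ gives

$$\int_0^TH_i(a)\ge c\tau^2/K. \tag{10}$$

Take $K=2r$. The set $\{\sigma\in[-1,1]^K:\ell(fCu_j)=0\}$ is a symmetric polytope, and each of its vertices has at least $r$ coordinates of modulus one. So (10) and $\ell(Ca)=0$ can be met together. Lemma 4 with $a'=0$ and $\pi=(1+|v|)(t-T+\tau)^+$ gives $\Gamma\ge c\tau^2/r-\kappa\tau^3$. Taking for $\tau$ a sufficiently small fixed multiple of $1/r$, we obtain

$$\Gamma\ge c\,r^{-3}. \tag{11}$$

**The case where (C2) fails and $\mathbf J=\mathbf I$.** Now $\dot a\ge\mathbf 1$ holds on the window in (9). Fix $\tau\le\tau_0$, independently of $K$, with $\tau|M|(1+|v|)\le1$. Then $0\le\dot a-Ma\le(|v|+2)\mathbf 1$. Hence

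$$z=\frac{\Delta}{|v|+2}\,a \tag{12}$$

is admissible for every $\sigma\in[-1,1]^K$.

Let $\eta=H(z-w)\ge0$. Since $\exp(Ms)\ge cI$ for $s\in[0,T]$, equation (4) gives $|w(T)|\ge c\int_0^T|\eta|$. It also gives $\|w\|\le\kappa\int_0^T|\eta|$. By (5),

$$\int_0^T|H(z)|\le\int_0^T|\eta|+\kappa\|w\|\le\kappa|w(T)|.$$

Since $w\ge0$, inequality (10) therefore implies

$$\max_lw_l(T)\ge c/K. \tag{13}$$

With $K=2r$, the vertex chosen above and $z'=0$, inequality (6) gives $\Gamma\ge c/r$. This estimate, (8), (11) and $r=N+n+p$ prove Item (ii). ∎

### 3.4 Proof of Item (iii) of Theorem 1

Rescale time so that $T=1$. For a finite set $\Lambda$ of positive integers, let the state of the framer consist of $\tilde x$ and

$$\dot\xi_\lambda=-\lambda\xi_\lambda+C\tilde x-y,\qquad \xi_\lambda(0)=0,\qquad \lambda\in\Lambda.$$

Its order is $n+p\,\#\Lambda$. Let $\psi_i$ be the supremum of $x_i'(t)$ over all admissible trajectories that produce the given state at time $t$. At states that are never produced, its value is irrelevant. This defines a linear framer.

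Fix $t$ and two admissible trajectories with the same framer state at time $t$. By (4), (5) and Gronwall's inequality,

$$x_i'(t)-\overline x_i(t)=w_i(t)-w_i'(t)-e_i'(t)\le\kappa\int_0^t|R(z-z')|-e_i'(t). \tag{14}$$

It suffices to bound the right-hand side. For each $\nu$ in the row space of $C$, and in particular for each row of $R$, the function $\zeta=\nu(z-z')$ satisfies

$$\int_0^t\exp(-\lambda s)\,\zeta(t-s)\,ds=0,\qquad\lambda\in\Lambda. \tag{15}$$

For a scalar Lipschitz function $\zeta$, define the seminorms

$$V_q(\zeta)=t^q|\zeta(0)|+\int_0^t(t-s)^q|\dot\zeta(s)|\,ds.$$

**Lemma 5.** *Let $q\in\{1,2\}$, $K\ge0$ and $D\ge1$ be integers, and let*

$$\Lambda=\{j2^m:\ 0\le m\le K,\ 1\le j\le2^{(q-1)m}D+4\}.$$

*If $t\le1$ and a Lipschitz function $\zeta$ satisfies (15), then*

$$\int_0^t|\zeta|\le\frac{\kappa}{D}\Bigl(V_q(\zeta)+2^{-(q+1)K}\|\dot\zeta\|\Bigr)$$

*with an absolute constant $\kappa$.*

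*Proof.* Assume $t>0$. Let $f(0)=0$, with $\dot f(s)=\operatorname{sgn}\zeta(t-s)$ on $[0,t]$ and $\dot f=0$ afterwards. With $\chi(s)=\min\{1,(2-s)^+\}$, put

$$f_m(s)=f(s)\bigl(\chi(2^ms)-\chi(2^{m+1}s)\bigr)\quad(0\le m<K),\qquad f_K(s)=f(s)\chi(2^Ks).$$

These functions sum to $f$ on $[0,1]$. As a function of $2^ms$, each $2^mf_m$ is Lipschitz with an absolute constant and vanishes beyond $2$. For $m<K$ it also vanishes below $1/2$. Hence, in the variable $\eta=\exp(-2^ms)$, the functions

$$\frac{2^mf_m}{\eta(1-\eta)^3}\quad(m<K),\qquad \frac{2^Kf_K}{\eta}\quad(m=K)$$

are Lipschitz on $[0,1]$ with an absolute constant.

Jackson's theorem [5] states that a 1-Lipschitz function on $[0,1]$ is uniformly within $\kappa/l$ of a polynomial of degree at most $l$. Apply it with $l=2^{(q-1)m}D$. For $m=K$, subtract the value of the polynomial at $\eta=1$, which at most doubles the error. Multiplying back and summing gives a linear combination $P$ of the functions $\exp(-\lambda s)$, $\lambda\in\Lambda$, such that $P(0)=0$ and, on $[0,1]$,

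$$
\begin{aligned}
|f(s)-P(s)|&\le\frac\kappa D\Bigl(\sum_{m<K}2^{-qm}(2^ms)^3\exp(-2^ms)+2^{-qK}\exp(-2^Ks)\Bigr)\\
&\le\frac\kappa D\bigl(s^q+2^{-qK}\exp(-2^Ks)\bigr).
\end{aligned}
$$

The last step holds because $\sum_m(2^ms)^{3-q}\exp(-2^ms)$ is bounded uniformly in $s$.

By (15) and integration by parts,

$$\int_0^t|\zeta|=\int_0^t(\dot f-\dot P)(s)\zeta(t-s)\,ds=(f-P)(t)\zeta(0)+\int_0^t(f-P)(s)\dot\zeta(t-s)\,ds.$$

Condition (15) also forces $\zeta$ to vanish somewhere in $[0,t]$, so $|\zeta(0)|\le t\|\dot\zeta\|$. The claim follows since $t\exp(-2^Kt)$ and $\int_0^t\exp(-2^Ks)\,ds$ are at most $2^{-K}$. ∎

On admissible trajectories, $z$ and $\dot z$ are uniformly bounded. Lemma 5 with $K=0$, together with (14) and $e'\ge0$, gives $\Gamma\le\kappa/D$ with order $n+p(D+4)$. This proves $N(\epsilon)\le\kappa/\epsilon$.

Now let every $M_k$ be strictly Metzler. The term $-e_i'(t)$ in (14) will absorb the term $V_q$ of Lemma 5. Choose $\theta,\alpha>0$ with $M_k\ge\theta\mathbf 1\mathbf 1^T-\alpha I$ for all $k$, and define the nondecreasing function

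$$S(s)=\mathbf 1^Tz(0)+\int_0^s\mathbf 1^Td.$$

From $\dot e\ge(\theta\mathbf 1\mathbf 1^T-\alpha I)e+d$ we obtain first $\mathbf 1^Te\ge cS$, and then

$$z_j(s)\ge e_j(s)\ge c\int_0^sS,\qquad j\in\mathbf I. \tag{16}$$

Equation (4) also gives $|z|\le\kappa S$ and $|\dot z|\le\dot S+\kappa S$.

Tucker's theorem [14] states that a subspace and its orthogonal complement contain nonnegative vectors whose sum is positive in every component. Applied to $\ker C$, it gives a row $\nu\ge0$ in the row space of $C$ whose support is exactly $\mathbf I\setminus\mathbf J$. Since $1\in\Lambda$ and $z,z'\ge0$, equation (15) gives $\int_0^t\nu z\le3\int_0^t\nu z'$. Thus, by (16),

$$\int_0^t\nu(z+z')\le\kappa\int_0^tS'\le\kappa e_i'(t). \tag{17}$$

Suppose for the moment that every admissible trajectory satisfies

$$V_q([R]_lz)\le\kappa\int_0^t\nu z\qquad\text{for every row }[R]_l. \tag{18}$$

Then (14), (17) and Lemma 5 give

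$$x_i'(t)-\overline x_i(t)\le(\kappa/D-1)e_i'(t)+\kappa2^{-(q+1)K}.$$

Fix $D\ge\kappa$. For $q=2$, the excess is at most $\kappa8^{-K}$ and the order is at most $\kappa2^K$. For $q=1$, the excess is at most $\kappa4^{-K}$ and the order is at most $\kappa(K+1)$. These are the claimed bounds, so it remains to verify (18).

**The case $\mathbf J\ne\mathbf I$, with $q=2$.** The bounds on $z$ and $\dot z$ and integration by parts give

$$V_2([R]_lz)\le\kappa\bigl(V_2(S)+V_3(S)\bigr)\le2\kappa V_2(S)=4\kappa\int_0^t\!\!\int_0^sS.$$

Since $\nu\ne0$, inequality (16) yields (18).

**The case (C2), with $q=1$.** First assume $\mathbf U=\mathbf I$. Then the columns of $R$ indexed by $\mathbf J$ vanish. Since $\dot z_j+\alpha z_j\ge0$, we have $|\dot z_j|\le\dot z_j+2\alpha z_j$. As $\nu_j>0$ for $j\notin\mathbf J$, it follows that

$$|Rz(0)|\le\kappa\nu z(0),\qquad |R\dot z|\le\kappa(\nu\dot z+2\alpha\nu z).$$

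Now (18) follows from the identity $t\nu z(0)+\int_0^t(t-s)\nu\dot z(s)\,ds=\int_0^t\nu z$.

If $\mathbf U\ne\mathbf I$, read the variables outside $\mathbf U$ from $y$. If $\mathbf U$ is empty, nothing remains to be done. Otherwise pass to the plant with state $x_{\mathbf U}$, keeping the columns of $C$ and the rows of $L_k$ indexed by $\mathbf U$. Its output and its additional input are linear in $y$. That input is copied into the observers and cancels in (4), so the construction above applies. The reduced plant has no measured variables, has the same set $\mathbf J$, and inherits (C2) and strictness. Its error matrices $P_k$ are principal submatrices of $M_k$, and the original error satisfies $\dot e_{\mathbf U}\ge\min_kP_ke_{\mathbf U}+d_{\mathbf U}$. By the comparison principle for cooperative systems, the reduced version of (2) is at least as tight as (2). The bound on the excess therefore carries over. ∎

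### 3.5 Proof of Corollary 2

If the row space is closed under $\nu\mapsto\nu^+$, it is closed under minima. Then $\min_kL_kC=LC$ for some $L$, and this gain satisfies (C1).

Otherwise, there are a row $lC=\nu$ and $g\in\ker C$ with $\nu^+g>0$. Choose $i$ with $g_i>0$, and put $A=u_i\nu^+$, $L_1=0$ and $L_2=-u_il$. The matrices $M_1=u_i\nu^+$ and $M_2=u_i\nu^-$ are Metzler. A gain satisfying (C1) would make $[A+LC]_i$ a nonpositive multiple of $u_i^T$. This contradicts $[A+LC]_ig=\nu^+g>0$.

For $p=1$, the row space has the closure property unless $C$ has entries of both signs. If it has both signs, $\ker C$ contains a positive vector, so $\mathbf J=\mathbf I$, and (C2) holds only for equal gains. Theorem 1 completes the proof. ∎

## 4 Restricting the Framer to a Bundle

The readout of a bundle is only an intersection, which can raise the cost considerably. Fix $\overline L\ge\max_k|L_k|$, and allow the constants to depend on it. A *member* is an observer

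$$\dot x^L=Ax^L+L(t)(Cx^L-y)+\beta+\overline\delta,\qquad x^L(0)=\overline x_0,$$

whose measurable gain is chosen in advance, satisfies $\|L\|\le\overline L$, and makes $A+L(t)C$ Metzler. A *bundle* returns the infimum of its members.

**Theorem 6.** *Suppose that $\mathbf J=\mathbf I$ and that the matrices $M_k$ are Metzler and not all equal.*

*(i) The bundle of all members with constant gains has positive excess.*

*(ii) As $\epsilon\to0$, the least number of members of a bundle with excess at most $\epsilon$ is $\exp(\Theta(1/\epsilon))$.*

*(iii) Let the members with gains $L_1,\dots,L_\phi$ be reset to their minimum at prescribed times. As $\epsilon\to0$, the least number of resets giving excess at most $\epsilon$ is $\Theta(1/\epsilon)$.*

*Proof.* Use the trajectories (9), (12) with $\sigma\in\{-1,1\}^K$. For each $\sigma$, one of $\pm\sigma$ satisfies (13). The difference $w^L=\tilde x-x^L$ obeys

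$$\dot w^L=(A+LC)w^L+(L_1-L)Cz,\qquad w^L(0)=0.$$

Hence $w^L(T)=\int_0^TW^Lf$ for a kernel with $\|W^L\|\le\kappa$. Also $x^L-\overline x=w-w^L$.

For constant gains, $\|\dot W^L\|\le\kappa$ holds as well. With alternating signs $\sigma_m$, the primitive of $f$ is bounded by $\kappa/K^2$. Integration by parts gives $|w^L(T)|\le\kappa/K^2$ for all these members. The excess is thus at least $c/K-\kappa/K^2$, which proves (i).

For a bundle of $m$ members, draw the signs independently and uniformly. Each component of $w^L(T)$ is a signed sum of $K$ terms of size at most $\kappa/K^2$. By Hoeffding's inequality and a union bound, some $\sigma$, and hence also $-\sigma$, satisfies

$$|w^L(T)|\le\kappa K^{-3/2}\sqrt{\log(4nm)}$$

for all members. Taking $K$ of the order of a sufficiently large multiple of $\log(4nm)$ gives $\Gamma\ge c/\log(4nm)$.

Conversely, divide $[0,T]$ into $K$ equal cells. Consider the at most $\phi^{nK}$ gains whose $i$-th row equals one of the $[L_k]_i$ on each cell. For a given trajectory, one of them selects the minimizing rows in (4) at the start of every cell. Since $e$ is uniformly Lipschitz, this gain satisfies $|(A+LC)e-\min_kM_ke|\le\kappa/K$. Gronwall's inequality gives $\|x^L-\overline x\|\le\kappa/K$. This proves (ii).

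With $K$ resets, the output is a function of time and of the running integrals of $\exp(-M_ks)L_ky(s)$ over the $K+1$ cells. It is therefore a linear framer of order $n\phi(K+1)$, and Theorem 1 gives the lower bound in (iii).

For the upper bound, use equally spaced resets $t_l$ with step $h$. The error $\hat e$ of the bundle satisfies $0\le\hat e\le z$, so it is bounded. Expanding each member and taking the minimum gives, on $[t_l,t_{l+1}]$,

$$\hat e(t)=\hat e(t_l)+(t-t_l)\min_kM_k\hat e(t_l)+\int_{t_l}^td+O(h^2).$$

The same expansion holds for $e$. Hence $|\hat e(t)-e(t)|\le(1+\kappa h)|\hat e(t_l)-e(t_l)|+\kappa h^2$, and $\Gamma\le\kappa h$ follows. ∎

## 5 Examples

**The example of [9].** There $C$ selects the first two of three variables, so Corollary 2 and Remark 3 apply. The entrywise minimum of the three gains used in [9] is

$$L=\begin{bmatrix}-1&-0.5\\-1&-1\\-0.3&-1\end{bmatrix},\qquad\text{which gives}\qquad A+LC=\begin{bmatrix}-2&0&0\\0&-2&0.8\\0&0&-4\end{bmatrix}.$$

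This matrix is Metzler and Hurwitz, and it lies entrywise below all three error matrices. The standard interval observer with this one gain is therefore at least as tight as the nonlinear observer, at all times and for all admissible disturbances.

**All four rates.** Let $L_1=0$ and

$$A=\begin{bmatrix}-3&1&1\\1&-3&1\\1&1&-3\end{bmatrix},\qquad C=\begin{bmatrix}1&0&-1\\\vartheta&1&0\end{bmatrix},\qquad L_2=\begin{bmatrix}-2&0\\0&0\\0&0\end{bmatrix}.$$

Both error matrices are strictly Metzler and Hurwitz. The observer (2) does not depend on $\vartheta$, since it ignores the second output.

The kernel of $C$ is spanned by $(1,-\vartheta,1)^T$. Thus $\mathbf J=\mathbf I$ for $\vartheta<0$ and $\mathbf J=\{1,3\}$ for $\vartheta=0$. Condition (C2) fails in both cases. For $\vartheta>0$, the set $\mathbf J$ is empty and (C2) holds. Condition (C1) then asks for a first row $\nu$ of $A+LC$ with

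$$\nu_1\le-5,\qquad 0\le\nu_2,\nu_3\le1,\qquad \nu_1-\vartheta\nu_2+\nu_3=-2-\vartheta.$$

Such a row exists exactly when $\vartheta\ge2$. Theorem 1 gives

$$N(\epsilon)=\begin{cases}\Theta(\epsilon^{-1}),&\vartheta<0,\\ \Theta(\epsilon^{-1/3}),&\vartheta=0,\\ \Theta(\log(1/\epsilon)),&0<\vartheta<2,\\ O(1),&\vartheta\ge2.\end{cases}$$

**A large difference in width.** The loss of a linear framer need not be small. Consider

$$\dot x=-x+\delta,\qquad y=x_1-x_2,\qquad x(0)=0,\qquad |\delta|\le1$$

in $\mathbb R^2$, with the initial state known. Use the gains $0$ and $\gamma(-1,1)^T$, $\gamma>0$, for both frames. Suppose that a competing estimator produces both frames from linear dynamics (3) of order $N$.

The Hobby–Rice theorem [8] states that any $N+1$ integrable functions on $[0,T]$ are orthogonal to some $\sigma:[0,T]\to\{-1,1\}$ with at most $N+1$ sign changes. We can thus choose $\sigma$ so that $\delta=(\sigma,-\sigma)^T$ produces the same $\xi(T)$ and $y(T)$ as the disturbances $\pm\mathbf 1$, for which $y\equiv0$. The competing interval for $x_1(T)$ then has width at least $2(1-\exp(-T))$. This is the width obtained without any measurement.

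For (2), the difference $\zeta=e_1-e_2$ satisfies $\dot\zeta=-(1+\gamma)\zeta-2\sigma$, so $|\zeta|\le2/(1+\gamma)$. The function $\min\{e_1,e_2\}$ grows only while $\sigma\zeta>0$, and then at a rate of at most $2$. This lasts at most $1/(1+\gamma)$ after each sign change. Hence $|e|\le2(N+2)/(1+\gamma)$. The same bound holds for the lower frame, so on this trajectory Ito's intervals have width at most

$$\frac{4(N+2)}{1+\gamma}.$$

For fixed $N$ and $T$, the ratio of the two widths is unbounded as $\gamma\to\infty$.

## 6 Conclusions

For the linear plants considered here, the minimization in Ito's observer is either matched by one linear gain or cannot be matched by linear dynamics of any finite order. The first case always occurs when the sensors read individual state variables. The second already occurs for a single sensor that reads a difference. For strictly Metzler error matrices, the order of an approximate replacement on a finite horizon has exactly four possible growth rates. Without strictness, the dichotomy and the lower bounds remain valid, but the full list of rates has not been determined. Measurement noise and output-dependent matrices $A(y)$ have not been treated.

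## References

[1] L. Bako and V. Andrieu. On the tightest interval-valued state estimator for linear systems. arXiv:1805.04182, 2018.

[2] O. Bernard and J.-L. Gouzé. Closed loop observers bundle for uncertain biotechnological models. *J. Process Control*, 14:765–774, 2004.

[3] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 32:1150–1161, 1985.

[4] C. Briat and M. Khammash. Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays. *Automatica*, 74:206–213, 2016.

[5] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[6] J.-L. Gouzé, A. Rapaport, and M. Z. Hadj-Sadok. Interval observers for uncertain biological systems. *Ecological Modelling*, 133:45–56, 2000.

[7] S. M. Harwood and P. I. Barton. Enhancing interval observers for state estimation using constraints. arXiv:2110.11546, 2021.

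[8] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 16:665–670, 1965.

[9] H. Ito. Interval observer of minimal error dynamics. arXiv:1905.02918, 2019.

[10] M. Moisan, O. Bernard, and J.-L. Gouzé. Near optimal interval observers bundle for uncertain bioreactors. *Automatica*, 45:291–295, 2009.

[11] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[12] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37:25–38, 1969.

[13] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[14] A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, pages 3–18. Princeton University Press, 1956.
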